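\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\e}{{\bf e}}
\newcommand{\w}{{\bf w}}
\newcommand{\h}{{\bf h}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bu}{{\bf u}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Maximum Degree of R$_0$-Matrices and Its Order of Growth for R$_0$-Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
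\maketitle

\begin{abstract}
\noindent
A linear or tensor complementarity problem has a bounded solution set for every right-hand side exactly when its matrix or tensor is R$_0$. It then has a topological degree, whose absolute value is a lower bound for the number of solutions for almost every right-hand side. We determine the maximum of this degree for matrices: for $n\geq2$, the degrees of $n\times n$ R$_0$-matrices are precisely the integers of absolute value at most $\binom{n-1}{\lfloor n/2\rfloor}$. More strongly, every $n\times n$ matrix, R$_0$ or not, has a nonempty open set of right-hand sides with at most this many solutions. For R$_0$-tensors of order $m\geq2$ and dimension $n\geq2$ we determine the maximum absolute degree within a factor of two. It has order $m^{n-1}/\sqrt n$ uniformly in $m$ and $n$, and we find its exact asymptotics as $m\to\infty$ with $n$ fixed. We also obtain the largest absolute index of an isolated solution for strictly semi-positive matrices.
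\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Linear complementarity, tensor complementarity, R$_0$-tensor, degree, number of solutions, simple polytope.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 90C33, 15A69, 47H11, 52B05, 14P25.
\end{abstract}

\section{Introduction}

Existence theorems for complementarity problems usually fix the leading map and let the constant vector $\q$ vary. Many of them rest on one fact: if no solution can escape to infinity, then the solutions, counted with suitable signs, have a total that does not depend on $\q$. This integer is the degree. A nonzero degree $d$ forces a solution for every $\q$, and at least $|d|$ solutions for almost every $\q$. It is therefore natural to ask how many solutions can be forced in this way.

For the linear complementarity problem, the study of the number of solutions as a function of $\q$ goes back to Murty \cite{Mu}. The degree theory was developed by Howe \cite{Ho}, Howe and Stone \cite{HS} and Gowda \cite{G93}; see also Cottle, Pang and Stone \cite[Chapter 6]{CPS}. The largest possible degree of an $n\times n$ matrix is the subject of Morris \cite{Mo}. To our knowledge, this literature provides matrices whose degree is a central binomial coefficient, of order $2^n/\sqrt n$, and upper bounds that are constant multiples of $2^n$, and the exact maximum has remained open.

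Song and Qi \cite{SQ} extended the classes Q and R$_0$ from matrices to tensors. Song and Yu \cite{SY} proved that the R$_0$ property is equivalent to the boundedness of all solution sets. They also showed that feasibility for all $\q$ is decided by the homogeneous inequalities defining an S-tensor, so that every Q-tensor is an S-tensor. Gowda, Luo, Qi and Xiu \cite{GLQX} applied degree theory to Z-tensors. Gowda \cite{G16} defined the degree of an R$_0$-tensor, proved that a nonzero degree gives the Q property, and transferred degrees from matrices to tensors. We know of no earlier study of the largest degree of a tensor.

In this paper we show that, for matrices, the homogeneous inequalities considered by Song and Yu also limit the number of forced solutions. Put
$$b_n:=\binom{n-1}{\lfloor n/2\rfloor}.$$
We prove the following for $m,n\geq2$.
\begin{itemize}
\item[(a)] For every real $n\times n$ matrix there is a nonempty open set of vectors $\q$ with at most $b_n$ solutions. The degrees of $n\times n$ R$_0$-matrices are exactly the integers in $[-b_n,b_n]$ (Corollary \ref{co:open} and Theorem \ref{th:matrix}).
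\item[(b)] The largest absolute degree $D(m,n)$ of an R$_0$-tensor of order $m$ and dimension $n$ lies between $c(m,n)/2$ and $c(m,n)$, where $c(m,n)$ is the largest coefficient of $(1+t+\cdots+t^{m-1})^n$. For fixed $n$ the lower bound is asymptotically exact as $m\to\infty$ (Theorem \ref{th:tensor} and Corollary \ref{co:asymp}).
\item[(c)] The largest absolute index of an isolated solution, over all strictly semi-positive $(n+1)\times(n+1)$ matrices and all $\q$, is $b_n$ (Theorem \ref{th:index}).
\end{itemize}
We do not determine $D(m,n)$ exactly for general $m,n\geq3$.

The upper bound in (a) comes from a count of the almost complementary vertices of a simple polytope. Sorting vertices by a linear function and by its negative is the device in McMullen's proof of the upper bound theorem \cite{Mc}, and Alon and Kalai \cite{AK} proved that theorem by means of linear independence. We combine these ideas with coordinates adapted to complementarity, which are related to Stanley's parameters for balanced complexes \cite{St}. The upper bound in (b) is reduced, by an identity between degrees, to an inequality of Arnold \cite{Ar}. Our tensors of large degree are built from products of linear forms, as are Khovanskii's extremal vector fields \cite{Kh}. For $m=2$ they include the permutation invariant matrices of the kind studied in \cite{Ho,Mo}, for which we claim no novelty.

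Section 2 collects the definitions and the known facts that we use. Section 3 contains the results and their proofs, in the order: upper bound for matrices, constructions, upper bound for tensors, isolated solutions. Section 4 lists some open questions, and Section 5 concludes.

\section{Preliminaries}

Let $I_n=\{1,\dots,n\}$. Vectors are written in bold, $\e=(1,\dots,1)^\top$, and $\e_i$ is the $i$th unit vector. Inequalities and minima of vectors are componentwise. The support of $\x$ is $\{i:x_i\ne0\}$. For $J\subset I_n$, $A_{JJ}$ is the principal submatrix of $A$ indexed by $J$, and the determinant of the empty matrix is $1$.

For $m\geq2$, $T_{m,n}$ is the space of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Such a tensor defines the map
$$F(\x)=\A\x^{m-1},\qquad F_i(\x)=\sum_{i_2,\dots,i_m=1}^na_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},$$
and every map $\R^n\to\R^n$ whose components are forms of degree $m-1$ arises in this way. The tensor complementarity problem TCP$(\A,\q)$ asks for $\x$ with
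$$\x\geq\0,\qquad \w=\q+\A\x^{m-1}\geq\0,\qquad \x^\top\w=0 .$$
Its solution set is $\SOL(\A,\q)$, and it is feasible if the two inequalities can be satisfied. For $m=2$ it is the linear complementarity problem LCP$(A,\q)$.

\begin{definition}
A tensor $\A\in T_{m,n}$ is called
\begin{itemize}
\item[(i)] a {\bf Q-tensor} if $\SOL(\A,\q)\neq\emptyset$ for every $\q$;
\item[(ii)] an {\bf R$_0$-tensor} if $\SOL(\A,\0)=\{\0\}$;
\item[(iii)] an {\bf S-tensor} if $\A\x^{m-1}>\0$ for some $\x>\0$;
\item[(iv)] {\bf strictly semi-positive} if $\max_ix_i(\A\x^{m-1})_i>0$ for every nonzero $\x\geq\0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:SY} (Song and Yu \cite[Theorems 3.2, 3.3]{SY})
A tensor $\A$ is an S-tensor exactly when every TCP$(\A,\q)$ is feasible. It is an R$_0$-tensor exactly when every $\SOL(\A,\q)$ is bounded.
\end{lemma}

If a continuous map $G:\R^n\to\R^n$ has a bounded zero set, $\deg G$ denotes its Brouwer degree at $\0$ on an open ball containing that set. The {\bf index} of an isolated zero is the degree on a small ball around it.

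\begin{definition} (Gowda \cite{G16})
The {\bf degree} $\deg\A$ of an R$_0$-tensor is the degree of the map $\x\mapsto\min\{\x,\A\x^{m-1}\}$.
\end{definition}

We write
$$D(m,n):=\sup\{|\deg\A|:\ \A\in T_{m,n}\mbox{ is an R$_0$-tensor}\}.$$
The index of an isolated solution of TCP$(\A,\q)$ is its index as a zero of $\min\{\x,\q+\A\x^{m-1}\}$.

\begin{lemma}\label{le:G} (Gowda \cite[proof of Theorem 3.1 and Remarks 2]{G16})
Let $\A\in T_{m,n}$ be an R$_0$-tensor.
\begin{itemize}
\item[(i)] Every tensor close enough to $\A$ is an R$_0$-tensor of the same degree.
\item[(ii)] If $f(\x)=\A\x^{m-1}+p(\x)$, where $p$ is a polynomial map of degree less than $m-1$, then $\min\{\x,f(\x)\}$ has a bounded zero set and its degree is $\deg\A$.
\end{itemize}
\end{lemma}

Call a zero $\x$ of $\min\{\x,f(\x)\}$ with support $J$ {\bf regular} if $f_i(\x)>0$ for $i\notin J$ and $\det f'(\x)_{JJ}\ne0$. Near such a point the map is smooth, with Jacobian determinant $\det f'(\x)_{JJ}$. So if all zeros in Lemma \ref{le:G}(ii) are regular, then
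\begin{equation}\label{eq:count}
\deg\A=\sum_{\x}\sgn\det f'(\x)_{JJ},
\end{equation}
where the sum is over the zeros. For matrices, this is the signed count that defines the degree in \cite{HS,CPS}.

\begin{lemma}\label{le:generic}
Let $\A\in T_{m,n}$. Almost every $\q$ has the following property. If $\x\geq\0$ has support $J$ and $\w=\q+F(\x)$ vanishes on $J$, then $\det F'(\x)_{JJ}\neq0$ and $w_i\neq0$ for all $i\notin J$. In particular, if $\A$ is an R$_0$-tensor, then $|\SOL(\A,\q)|\geq|\deg\A|$ for almost every $\q$.
\end{lemma}
{\it Proof} Fix $J$ and restrict $F$ to the vectors $\x\geq\0$ with support $J$. By Sard's theorem, $-\q_J$ is a regular value of $F_J$ for almost every $\q$. For $i\notin J$, the image of $F_{J\cup\{i\}}$ has measure zero in $\R^{|J|+1}$. This proves the first claim. The second follows from (\ref{eq:count}). \qed

\medskip
Define the numbers $c_j(m,n)$ and $c(m,n)$ by
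$$(1+t+\cdots+t^{m-1})^n=\sum_jc_j(m,n)t^j,\qquad c(m,n)=\max_jc_j(m,n).$$
The coefficients are symmetric and unimodal, so the maximum is attained at $j=\lfloor n(m-1)/2\rfloor$.

\begin{lemma}\label{le:Arnold} (Arnold \cite{Ar}; see also Khovanskii \cite{Kh})
Let the components of $G:\R^k\to\R^k$ be forms of the same odd degree $d$, and let $G$ vanish only at $\0$. Then $|\deg G|\leq c(d,k)$.
\end{lemma}

This inequality is often stated for forms with no common nonzero complex root. A small perturbation achieves this without changing the degree.

\section{Degree and number of solutions of the TCP$(\A,\q)$}

Unless stated otherwise, $m\geq2$ and $n\geq2$.

\subsection{\bf Feasible region and number of solutions of the LCP$(A,\q)$}

A polytope of dimension $d$ is simple if every vertex lies on exactly $d$ facets. Suppose that the facets of a simple polytope of dimension $n-1$ carry distinct labels from $I_n\times\{0,1\}$; some labels may be unused. Let $\Lambda(v)$ be the set of labels of the $n-1$ facets through a vertex $v$. We call $v$ {\bf almost complementary} if $\Lambda(v)$ contains no pair $\{(i,0),(i,1)\}$. In that case exactly one $i\in I_n$ does not occur in $\Lambda(v)$, and we call it the missing index of $v$.

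\begin{proposition}\label{pr:polytope}
A simple polytope of dimension $n-1$, labelled as above, has at most $nb_n$ almost complementary vertices.
\end{proposition}
{\it Proof} Let $V$ be the set of almost complementary vertices. We define real functions $t,y_1,\dots,y_n$ on $V$. Let $t(u)$ be the missing index of $u$, and let
$$y_i(u)=\begin{cases}t(u)-i,&(i,1)\in\Lambda(u),\\0,&\mbox{otherwise.}\end{cases}$$
Put $g_{(i,1)}=y_i$ and $g_{(i,0)}=t-i-y_i$. If $i=t(u)$, both functions vanish at $u$. If $i\ne t(u)$, exactly one of the two labels belongs to $\Lambda(u)$; its function equals $t(u)-i\neq0$ at $u$, and the other function vanishes. Hence, for every label $\lambda$ and every $u\in V$,
\begin{equation}\label{eq:detect}
g_\lambda(u)\ne0\iff\lambda\in\Lambda(u).
\end{equation}
In particular $g_{(i,0)}g_{(i,1)}=0$, that is, $y_i^2=(t-i)y_i$ on $V$. By repeated use of these relations, every polynomial of degree less than $k$ in $t,y_1,\dots,y_n$ agrees on $V$ with a linear combination of the monomials $t^s\prod_{i\in J}y_i$ with $s+|J|<k$. So these polynomials span a space of functions on $V$ of dimension at most
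\begin{equation}\label{eq:dim}
H(k)=\sum_{j\leq k}\binom nj(k-j).
\end{equation}

Choose a linear function $\ell$ that takes distinct values at the vertices of the polytope. For a vertex $v$ and $\lambda\in\Lambda(v)$, exactly one edge at $v$ is not contained in the facet labelled $\lambda$. Let $\Lambda^-(v)$ consist of those $\lambda$ for which $\ell$ decreases as we leave $v$ along this edge. Consider the face in which the facets labelled by $\Lambda^-(v)$ intersect (the whole polytope if $\Lambda^-(v)$ is empty). The function $\ell$ increases along every edge of this face that leaves $v$. By convexity, $v$ minimizes $\ell$ on the face. Thus, for all vertices $u$,
\begin{equation}\label{eq:order}
\Lambda^-(v)\subset\Lambda(u)\ \Longrightarrow\ \ell(u)\geq\ell(v).
\end{equation}

For $v\in V$ put $p_v=\prod_{\lambda\in\Lambda^-(v)}g_\lambda$. By (\ref{eq:detect}) and (\ref{eq:order}), $p_v(v)\ne0$, and $p_v(u)=0$ for all $u\in V$ with $\ell(u)<\ell(v)$. The matrix $(p_v(u))$ is therefore triangular with nonzero diagonal, and the functions $p_v$ are linearly independent. Since $p_v$ has degree $|\Lambda^-(v)|$, we obtain
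\begin{equation}\label{eq:low}
|\{v\in V:|\Lambda^-(v)|<k\}|\leq H(k)\quad\mbox{for every }k.
\end{equation}
Replacing $\ell$ by $-\ell$ replaces $|\Lambda^-(v)|$ by $n-1-|\Lambda^-(v)|$. So we also have
\begin{equation}\label{eq:high}
|\{v\in V:|\Lambda^-(v)|\geq k\}|\leq H(n-k).
\end{equation}
Add (\ref{eq:low}) and (\ref{eq:high}) for $k=r:=\lfloor n/2\rfloor$. Since $n-r$ is $r$ or $r+1$, (\ref{eq:dim}) gives
$$|V|\leq\sum_{j=0}^r\binom nj(n-2j)=n\sum_{j=0}^r\left[\binom{n-1}{j}-\binom{n-1}{j-1}\right]=n\binom{n-1}{r}.$$
This is the required bound. \qed

\medskip
For a hyperplane section of the $n$-cube that avoids its vertices, Proposition \ref{pr:polytope} reduces to O'Neil's bound \cite{ON} on the number of edges that are cut. We apply it instead to a distant section of the feasible region of the LCP$(A,\q)$. The recession cone of a nonempty feasible region is $\{\x\geq\0:A\x\geq\0\}$, the cone that underlies the S property, and the section is a simple perturbation of a base of this cone.

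Call $\q$ {\bf nondegenerate} for $A$ if it is not a linear combination of fewer than $n$ columns of the $n\times2n$ matrix $(-A,\ I)$. The other vectors form a finite union of proper subspaces.

\begin{theorem}\label{th:sum}
Let $A$ be any real $n\times n$ matrix and let $\q$ be nondegenerate for $A$. Then, for all sufficiently large $\tau$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^n|\SOL(A,\q-\tau\e_i)|\leq nb_n .
\end{equation}
\end{theorem}
{\it Proof} Let
$$P=\{(\x,\w)\in\R^{2n}:\ \x\geq\0,\ \w\geq\0,\ \w-A\x=\q\}.$$
If $\tau>0$ and $\x\in\SOL(A,\q-\tau\e_i)$, then $\z=(\x,\w)=(\x,\q+A\x)$ belongs to $P$ and satisfies
\begin{equation}\label{eq:almost}
w_i\geq\tau,\qquad x_i(w_i-\tau)=0,\qquad x_jw_j=0\quad(j\ne i).
\end{equation}
If $P$ is empty or bounded, this is impossible for large $\tau$. So assume that $P$ is unbounded.

At any point of $P$, the columns of $(-A,\ I)$ that belong to the positive coordinates span $\R^n$, because $\q$ is nondegenerate. Hence the vanishing coordinates are linearly independent functions on the kernel of $(-A,\ I)$. It follows that $P$ is a simple polyhedron of dimension $n$: each coordinate that vanishes somewhere on $P$ defines its own facet, and a point with exactly $s$ zero coordinates lies in the relative interior of a face of dimension $n-s$. Label the facet $x_i=0$ by $(i,0)$ and the facet $w_i=0$ by $(i,1)$. As $P$ lies in an orthant, each of its nonempty faces has a vertex.

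Let $\tau$ exceed the coordinate sum of every vertex of $P$, and put
$$K=\{(\x,\w)\in P:\ \e^\top\x+\e^\top\w=\tau\}.$$
The cutting hyperplane misses all bounded faces of $P$ and meets all unbounded faces transversally. Therefore $K$ is a simple polytope of dimension $n-1$, its facets inherit distinct labels, and its vertices correspond bijectively to the unbounded edges of $P$.

Now let $\z\in P$ satisfy (\ref{eq:almost}). Since $w_i\geq\tau$, the point $\z$ is not a convex combination of vertices of $P$. It has at least $n-1$ zero coordinates and is not a vertex, so it has exactly $n-1$ of them, one for each $j\ne i$. Thus $\z$ lies in the relative interior of an edge $E$, which must be unbounded. The corresponding vertex of $K$ is almost complementary with missing index $i$. Moreover $x_i>0$, and so $w_i=\tau$. Since $w_i<\tau$ at the endpoint of $E$, no other point of $E$ has $w_i=\tau$.

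Hence the vertex of $K$ determines both $i$ and $\x$. The inequality (\ref{eq:sum}) follows from Proposition \ref{pr:polytope}. \qed

\begin{corollary}\label{co:open}
For every real $n\times n$ matrix $A$ there is a nonempty open set of vectors $\q$ with $|\SOL(A,\q)|\leq b_n$. If $A$ is an R$_0$-matrix, then $|\deg A|\leq b_n$.
\end{corollary}
{\it Proof} Let $\q$ be nondegenerate. Each line $\tau\mapsto\q-\tau\e_i$ contains only finitely many degenerate vectors. So Theorem \ref{th:sum} provides a nondegenerate vector with at most $b_n$ solutions.

Consider the nonsingular matrices $C$ whose $j$th column is either $-A\e_j$ or $\e_j$, for each $j$. For nondegenerate $\q$, no coordinate of $C^{-1}\q$ is zero, and the solutions correspond bijectively to those $C$ with $C^{-1}\q>\0$. Hence the number of solutions is locally constant on the open set of nondegenerate vectors. This proves the first claim. The second follows from Lemma \ref{le:generic}. \qed

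\subsection{\bf R$_0$-tensors of large degree and the degrees of R$_0$-matrices}

Let $\Gamma=\{0,1,\dots,m-1\}^n$, and write $|\alpha|=\alpha_1+\cdots+\alpha_n$ for $\alpha\in\Gamma$. For $\ba\in\R^n$ let $\A_\ba\in T_{m,n}$ be a tensor with
$$(\A_\ba\x^{m-1})_i=\prod_{j=1}^{m-1}(j\,\ba^\top\x-x_i),\qquad i\in I_n.$$
For $m=2$ this is the matrix $\e\ba^\top-I$.

\begin{proposition}\label{pr:examples}
If $\ba^\top\alpha\neq1$ for all $\alpha\in\Gamma$, then $\A_\ba$ is an R$_0$-tensor and
\begin{equation}\label{eq:threshold}
\deg\A_\ba=\sum_{\alpha\in\Gamma,\ \ba^\top\alpha<1}(-1)^{|\alpha|}.
\end{equation}
\end{proposition}
{\it Proof} Suppose that $\x\ne\0$ solves the TCP$(\A_\ba,\0)$, and let $s=\ba^\top\x$. Every positive $x_i$ is one of $s,2s,\dots,(m-1)s$. So $s>0$ and $\x=s\alpha$ with $\alpha\in\Gamma$. This gives $\ba^\top\alpha=1$, a contradiction. Hence $\A_\ba$ is an R$_0$-tensor.

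We now apply Lemma \ref{le:G}(ii) to
$$f_i(\x)=\prod_{j=1}^{m-1}(js-x_i),\qquad s=\ba^\top\x+1 .$$
As before, a zero of $\min\{\x,f(\x)\}$ has the form $\x=s\alpha$ with $s>0$ and $\alpha\in\Gamma$, and now $s(1-\ba^\top\alpha)=1$. Conversely, each $\alpha\in\Gamma$ with $\ba^\top\alpha<1$ gives one zero, because $f_i(\x)=(m-1)!\,s^{m-1}>0$ when $\alpha_i=0$.

Let $J$ be the support of $\alpha$. For $i\in J$,
$$\nabla f_i(\x)=\kappa_i(\e_i-\alpha_i\ba),\qquad \kappa_i=-s^{m-2}\prod_{1\leq j\leq m-1,\ j\ne\alpha_i}(j-\alpha_i),$$
and $\kappa_i$ has the sign $(-1)^{\alpha_i}$. Therefore
$$\det f'(\x)_{JJ}=\det(I-\alpha_J\ba_J^\top)\prod_{i\in J}\kappa_i=(1-\ba^\top\alpha)\prod_{i\in J}\kappa_i$$
has the sign $(-1)^{|\alpha|}$. All zeros are regular, and (\ref{eq:count}) gives (\ref{eq:threshold}). \qed

\medskip
In particular, taking $\ba=\e/(k+\frac12)$ for an integer $k\geq0$, we obtain an R$_0$-tensor of degree
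\begin{equation}\label{eq:partial}
N_k=\sum_{j=0}^k(-1)^jc_j(m,n).
\end{equation}
For $m=2$ this equals $(-1)^k\binom{n-1}{k}$.

\begin{theorem}\label{th:matrix}
Let $n\geq2$.
\begin{itemize}
\item[(i)] An integer $d$ is the degree of an $n\times n$ R$_0$-matrix if and only if $|d|\leq b_n$. In particular,
$$D(2,n)=\binom{n-1}{\lfloor n/2\rfloor},$$
and this maximum is attained by a symmetric matrix.
\item[(ii)] For an integer $k\geq1$, there is a real $n\times n$ matrix $A$ with $|\SOL(A,\q)|\geq k$ for almost every $\q$ if and only if $k\leq b_n$.
\end{itemize}
\end{theorem}
{\it Proof} Both necessity statements follow from Corollary \ref{co:open}. Let $r=\lfloor n/2\rfloor\geq1$. By (\ref{eq:partial}), the symmetric matrix $\e\e^\top/(r+\frac12)-I$ has degree $(-1)^rb_n$. Together with Lemma \ref{le:generic}, this proves (ii) and gives the value of $D(2,n)$.

It remains to realize every integer in $[-b_n,b_n]$. Choose $\ba$ with $\sum_i|a_i-1|<\frac12$ such that the $2^n$ numbers $\ba^\top\alpha$, $\alpha\in\{0,1\}^n$, are distinct. For $\theta\geq r+\frac12$ different from these numbers, Proposition \ref{pr:examples} applied to $\ba/\theta$ gives a matrix of degree
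$$N(\theta)=\sum_{\ba^\top\alpha<\theta}(-1)^{|\alpha|}.$$
As $\theta$ increases, $N(\theta)$ starts at $(-1)^rb_n$, changes by steps of $\pm1$, and ends at $0$. So it takes every integer value between these two. Finally, $\theta>a_1$, and the substitution $\alpha_1\mapsto1-\alpha_1$ in (\ref{eq:threshold}) shows that the vector $(-a_1,a_2,\dots,a_n)^\top/(\theta-a_1)$ gives a matrix of degree $-N(\theta)$. \qed

\subsection{\bf Global upper bound for the degree of an R$_0$-tensor}

For $m\geq3$ the feasible region need not be convex, and the proof of Theorem \ref{th:sum} does not apply. Instead we express the degree of $\A$ through degrees of homogeneous polynomial maps.

For nonempty $T\subset I_n$, identify $\R^T$ with the vectors whose support lies in $T$. Define $G_T:\R^T\to\R^T$ by
$$(G_T(\bu))_i=u_i\,F_i(u_1^2,\dots,u_n^2),\qquad i\in T,$$
where $F(\x)=\A\x^{m-1}$. Its components are forms of degree $2m-1$. We set $\deg G_\emptyset=1$.

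\begin{proposition}\label{pr:identity}
Let $\A\in T_{m,n}$, and suppose that
\begin{equation}\label{eq:nondeg}
\x\geq\0\ \mbox{ and }\ x_iF_i(\x)=0\mbox{ for all }i\in I_n\quad\Longrightarrow\quad\x=\0 .
\end{equation}
Then $\A$ is an R$_0$-tensor, each $G_T$ vanishes only at $\0$, and
\begin{equation}\label{eq:identity}
\deg\A=2^{-n}\sum_{T\subset I_n}\deg G_T .
\end{equation}
The tensors satisfying (\ref{eq:nondeg}) are dense in $T_{m,n}$.
\end{proposition}
{\it Proof} The first two assertions are immediate from (\ref{eq:nondeg}). Take $\q$ as in Lemma \ref{le:generic}, write $\w=\q+F(\x)$, and let
$$X=\{\x\geq\0:\ x_iw_i=0\mbox{ for all }i\in I_n\}.$$
No sign condition is imposed on $\w$ here. The map $\widetilde G_T(\bu)=G_T(\bu)+(q_iu_i)_{i\in T}$ differs from $G_T$ by terms of lower degree. It therefore has a bounded zero set and the same degree as $G_T$.

The zeros of $\widetilde G_T$ are the vectors $\bu\in\R^T$ for which $\x=(u_1^2,\dots,u_n^2)^\top$ lies in $X$. A point $\x\in X$ with support $J\subset T$ gives $2^{|J|}$ zeros. At each of them the Jacobian matrix is block diagonal. It has the entries $2u_iu_j\,\partial_jF_i(\x)$ for $i,j\in J$, and the diagonal entries $w_i$ for $i\in T\setminus J$. By the choice of $\q$ it is nonsingular. Hence $X$ is finite and, with $J$ denoting the support of $\x$,
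$$\deg G_T=\sum_{\x\in X,\ J\subset T}2^{|J|}\,\sgn\det F'(\x)_{JJ}\prod_{i\in T\setminus J}\sgn w_i .$$
This also holds for $T=\emptyset$. Summing over $T$ gives
$$\sum_{T\subset I_n}\deg G_T=\sum_{\x\in X}2^{|J|}\,\sgn\det F'(\x)_{JJ}\prod_{i\notin J}(1+\sgn w_i).$$
The last product equals $2^{n-|J|}$ if $\x\in\SOL(\A,\q)$, and equals $0$ otherwise. So (\ref{eq:identity}) follows from (\ref{eq:count}).

For density, let $\A$ be arbitrary and replace $F(\x)$ by $F(\x)-(\e^\top\x)^{m-1}\bd$. If (\ref{eq:nondeg}) fails for the new map, then $\bd_J=F_J(\x)$ for some nonempty $J$ and some $\x\geq\0$ with support $J$ and $\e^\top\x=1$. For each $J$ these points $\x$ form a set of dimension $|J|-1$. So the exceptional vectors $\bd$ have measure zero, and we can take $\bd$ arbitrarily small. \qed

\begin{theorem}\label{th:tensor}
For all $m,n\geq2$,
\begin{equation}\label{eq:tensor}
\frac{c(m,n)}2\ \leq\ D(m,n)\ \leq\ U(m,n):=2^{-n}\sum_{k=0}^n\binom nk c_{(m-1)k}(m,n)\ \leq\ c(m,n).
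\end{equation}
\end{theorem}
{\it Proof} The degrees in (\ref{eq:partial}) satisfy $|N_k-N_{k-1}|=c_k(m,n)$ for $k\geq1$. With $k=\lfloor n(m-1)/2\rfloor$, one of $|N_k|$ and $|N_{k-1}|$ is at least $c(m,n)/2$. This proves the first inequality. The last one holds because $U(m,n)$ is a weighted average of some of the numbers $c_j(m,n)$.

Let $\A$ be an R$_0$-tensor. By Lemma \ref{le:G}(i) and the density in Proposition \ref{pr:identity}, we may assume (\ref{eq:nondeg}). Then (\ref{eq:identity}) and Lemma \ref{le:Arnold} give
\begin{equation}\label{eq:U}
|\deg\A|\leq2^{-n}\sum_{k=0}^n\binom nk c(2m-1,k).
\end{equation}
The number $c(2m-1,k)$ is the constant term of $(\sum_{|j|<m}t^j)^k$. Hence the sum in (\ref{eq:U}) is the constant term of
\begin{equation}\label{eq:ct}
\Big(1+\sum_{|j|<m}t^j\Big)^n=(1+t+\cdots+t^{m-1})^n(1+t^{1-m})^n .
\end{equation}
Expanding the last factor shows that the right side of (\ref{eq:U}) is $U(m,n)$. \qed

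\begin{corollary}\label{co:asymp}
\begin{itemize}
\item[(i)] $D(m,2)=\lceil m/2\rceil$ for all $m\geq2$.
\item[(ii)] For all $m,n\geq2$,
$$\frac15\cdot\frac{m^{n-1}}{\sqrt n}\leq D(m,n)\leq3\cdot\frac{m^{n-1}}{\sqrt n}.$$
\item[(iii)] For each fixed $n\geq2$,
$$\lim_{m\to\infty}\frac{D(m,n)}{m^{n-1}}=\gamma_n:=\frac1\pi\int_0^\infty\Big(\frac{\sin\theta}{\theta}\Big)^nd\theta .$$
\end{itemize}
\end{corollary}
{\it Proof} (i) We have $c(m,2)=m$ and $U(m,2)=(m+1)/2$, and $D(m,2)$ is an integer.

(ii) The numbers $c_j(m,n)/m^n$ form a probability distribution with variance $\sigma^2=n(m^2-1)/12$. By Chebyshev's inequality, a mass of at least $3/4$ is carried by at most $4\sigma+1\leq\frac{15}8m\sqrt n$ integers. Thus $c(m,n)\geq\frac25m^{n-1}/\sqrt n$, which gives the lower bound.

For the upper bound put $\varphi(s)=\sin(ms)/(m\sin s)$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
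\frac{c(m,n)}{m^n}=\frac2\pi\int_0^{\pi/2}\varphi(s)^n\cos(\varepsilon s)\,ds,
\end{equation}
where $\varepsilon\in\{0,1\}$ has the parity of $n(m-1)$. For $0<s\leq\pi/m$, the product formula for the sine yields
$$0\leq\varphi(s)=\prod_{k\geq1}\Big(1-\frac{(m^2-1)s^2}{k^2\pi^2-s^2}\Big)\leq e^{-(m^2-1)s^2/6}.$$
For $0<s\leq\pi/2$ we also have $|\varphi(s)|\leq\min\{1,\pi/(2ms)\}$. Splitting the integral at $\pi/m$ and using $m^2-1\geq3m^2/4$, we get
$$\frac{c(m,n)}{m^n}\leq\sqrt{\frac6{\pi n(m^2-1)}}+\frac{2^{1-n}}{m(n-1)}\leq\frac{\sqrt{8/\pi}+1}{m\sqrt n}<\frac3{m\sqrt n}.$$

(iii) Substitute $s=\theta/m$ in (\ref{eq:fourier}). The integrand is dominated by $\min\{1,\pi/(2\theta)\}^n$, so $c(m,n)/m^{n-1}\to2\gamma_n$. Hence the lower bound in (\ref{eq:tensor}) is $(\gamma_n+o(1))m^{n-1}$. In (\ref{eq:U}) the terms with $k<n$ are $O(m^{n-2})$, since $c(2m-1,k)\leq(2m-1)^{k-1}$ for $k\geq1$. The term with $k=n$ is
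$$2^{-n}(2\gamma_n+o(1))(2m-1)^{n-1}=(\gamma_n+o(1))m^{n-1}.$$
So the two bounds have the same asymptotics. \qed

\subsection{\bf Isolated solutions with strictly semi-positive tensors}

A strictly semi-positive tensor has degree $1$. Indeed, the segment joining it to the diagonal tensor with diagonal entries $1$ consists of strictly semi-positive, and hence R$_0$, tensors. Large degrees nevertheless occur in this class, as indices of single solutions. By Lemma \ref{le:generic} and the stability of the degree, an isolated solution of index $d$ splits into at least $|d|$ nearby solutions under almost every small change of $\q$.

\begin{theorem}\label{th:index}
\begin{itemize}
\item[(i)] Let $A$ be any real square matrix and let $\x^*$ be an isolated solution of the LCP$(A,\q)$. If $x_i^*=(\q+A\x^*)_i=0$ for exactly $k\geq1$ indices $i$, then the index of $\x^*$ has absolute value at most $b_k$.
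\item[(ii)] For every R$_0$-tensor $\B\in T_{m,n}$ there is a tensor $\A\in T_{m,n+1}$ with positive entries such that the TCP$(\A,-\e)$ has an isolated solution of index $\deg\B$. If $\B$ is symmetric, so is $\A$.
\item[(iii)] The largest absolute index of an isolated solution, over all strictly semi-positive $(n+1)\times(n+1)$ matrices and all $\q$, is $b_n$.
\end{itemize}
\end{theorem}
{\it Proof} (i) Let $J$ be the support of $\x^*$, let $L$ be the support of $\q+A\x^*$, and let $Z$ be the set of the other $k$ indices. Near $\x^*$ we have $\min\{\x,\q+A\x\}=\Psi(\x-\x^*)$, where
$$\Psi(\h)=\big((A\h)_J,\ \min\{\h_Z,(A\h)_Z\},\ \h_L\big).$$
The map $\Psi$ is positively homogeneous, and it vanishes only at $\0$ because $\x^*$ is isolated. A small change of $A$ in the formula for $\Psi$ preserves this property and the degree. So we may assume that $A_{JJ}$ is nonsingular.

Use $\z=(A\h)_J$ as a variable in place of $\h_J$. This linear substitution changes the degree at most by a sign, and $\Psi$ becomes
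$$\big(\z,\ \min\{\h_Z,\ B\h_Z+C\z+C'\h_L\},\ \h_L\big)$$
with suitable matrices $B,C,C'$. The $k\times k$ matrix $B$ is R$_0$, since $\Psi$ vanishes only at $\0$. Shrinking $C$ and $C'$ to zero creates no new zeros. Hence the index is $\pm\deg B$. For $k\geq2$ apply Corollary \ref{co:open}. For $k=1$, $\deg B$ is $0$ or $1$, and $b_1=1$.

(ii) Multiplying $\B$ by a positive constant does not change its degree, so we may assume that its entries have absolute value less than $1$. Extend $\B$ by zeros to dimension $n+1$, and add $1$ to every entry to obtain $\A$. For $(\x,y)\in\R^n\times\R$ put $z=(\e^\top\x+y)^{m-1}-1$. Then
$$\A(\x,y)^{m-1}-\e=(\B\x^{m-1}+z\e,\ z).$$
Near $(\x,y)=(\0,1)$, the pair $(\x,z)$ is an orientation preserving system of coordinates, and the map that defines the index is
$$\big(\min\{\x,\B\x^{m-1}+z\e\},\ z\big).$$
Its only zero is $(\x,z)=(\0,0)$, and this remains true while the term $z\e$ is shrunk to zero. So $(\0,1)$ is an isolated solution of index $\deg\B$.

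(iii) A matrix with positive entries is strictly semi-positive, so the value $b_n$ is attained by (ii) and Theorem \ref{th:matrix}. For the upper bound, let $k$ be the number of indices counted in (i). If $k=0$, then $\Psi$ is linear and the index is $\pm1$. If $1\leq k\leq n$, the absolute index is at most $b_k\leq b_n$. If $k=n+1$, then $\x^*=\q=\0$, and the index is $\deg A=1$. \qed

\begin{example}
(1) Let $n=6$ and $A=\frac27\e\e^\top-I$. By (\ref{eq:partial}),
$$\deg A=1-6+15-20=-10 .$$
So the LCP$(A,\q)$ is always solvable, has a bounded solution set by Lemma \ref{le:SY}, and has at least ten solutions for almost every $\q$. By Corollary \ref{co:open}, no $6\times6$ matrix has at least eleven solutions for almost every $\q$, although the single problem LCP$(-I,\e)$ has $64$.

(2) Let $m=n=3$ and
$$(\A\x^2)_i=(s-x_i)(2s-x_i),\qquad s=\tfrac25(x_1+x_2+x_3).$$
The coefficients of $(1+t+t^2)^3$ are $1,3,6,7,6,3,1$. Hence $\deg\A=1-3+6=4$, while $U(3,3)=(1+18+18+1)/8<5$. Therefore $D(3,3)=4$, whereas $D(2,3)=2$.
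\end{example}

\section{Perspectives}

The following questions remain open for $m\geq3$.
\begin{itemize}
\item[(i)] Is $D(m,n)=\max_k|N_k|$, with $N_k$ as in (\ref{eq:partial})? We have proved this for $m=2$, for $n=2$, and for $m=n=3$. For fixed $m$ and $n\to\infty$, the local limit theorem and (\ref{eq:ct}) show that the ratio of $U(m,n)$ to $c(m,n)/2$ tends to $\sqrt{(2m+2)/(2m-1)}$. For $m=2$, Proposition \ref{pr:polytope} closes this gap in favor of the lower bound.
\item[(ii)] Is there an analogue of Corollary \ref{co:open}? That is, does every tensor have a nonempty open set of vectors $\q$ with $O(m^{n-1}/\sqrt n)$ solutions? Theorem \ref{th:tensor} bounds only the signed count.
\item[(iii)] Is $D(m,n)$ attained by a symmetric tensor, as it is for matrices?
\end{itemize}

\section{Conclusions}

The largest number of solutions that an $n\times n$ matrix can force for almost every right-hand side is $\binom{n-1}{\lfloor n/2\rfloor}$. The same number is the maximum degree of an $n\times n$ R$_0$-matrix, and the largest absolute index of an isolated solution for strictly semi-positive matrices of size $n+1$. For R$_0$-tensors of order $m$, the maximum absolute degree lies between one half of the largest coefficient of $(1+t+\cdots+t^{m-1})^n$ and that coefficient itself. This gives its order of growth in both parameters, and the sharper bound $U(m,n)$ gives its asymptotic value in every fixed dimension.

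\end{document}
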